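# Subtypes and Stages Are Identifiable with Individual Clocks and an Unknown Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two patients may differ because they have different subtypes, because they are at different stages, or because each deviates from a typical course. Deep models of health trajectories add a further unknown, the decoder from latent states to markers. Existing identifiability guarantees fix either the clock or the form of the decoder. We prove that neither needs to be fixed. In a latent class mixed model with at least three latent dimensions, we give each subject an arbitrary increasing clock, let clocks and random effects have an unknown joint law, and leave the decoder and noise unknown. Under explicit conditions on the true model, the observations determine the number of classes, their proportions, their trajectories and the posterior of each subject's class and stage. With a random intercept and slope, an injective decoder and generic cubic splines, nine noisy visits per subject suffice, however short the follow-up. The proof rests on a rigidity theorem: a map that carries the unparametrised curves of one mixed model to those of another is affine. Counterexamples show that this fails for single cubic curves, for parabolas in the plane, and against a rival with one more latent dimension.

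**Keywords:** identifiability, latent class models, mixed-effects models, variational autoencoders, time warping, disease progression

## 1 Introduction

Patients enter a cohort at different points of their illness and progress at different paces. A clustering method that ignores this may report early and late stages of one disease as two subtypes. Separating subtype from stage is therefore a central aim of trajectory phenotyping (Young et al., 2018; Chen et al., 2022).

The LCMM-VAE of Letzelter et al. (2026) describes each class by a latent curve, adds random effects, and maps the result to many markers through a neural network. Its authors prove identifiability when the decoder is fixed and all subjects share one clock. They list both restrictions as limitations and propose individual rates of progression as future work.

Lifting both restrictions at once is a different problem from lifting either. A decoder is usually identified from the Gaussian law of the latent states at known times, and unknown clocks destroy that law. Clocks are usually identified from the linear structure of the deviations, and an unknown decoder destroys that structure. Section 4 gives a model in which a change of decoder and a change of clocks cancel exactly.

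We show that such cancellations are exceptional. Our contributions are:

- **Joint identifiability** of classes, stages and the observation model, with no parametric assumption on clocks, random effects or noise (Theorem 1).
- **A bounded number of visits**, independent of the numbers of classes, markers and latent dimensions. It is nine for a random intercept and slope (Corollary 2).
- **A rigidity theorem** for the curves of a mixed model, which replaces Gaussianity as the source of identification (Proposition 8).
- **Counterexamples** that mark the limits of the result (Section 4).

## 2 Related Work

**Subtypes and stages.** Individual time reparametrisations appear in mixed models (Schiratti et al., 2017), in their mixtures (Kaisaridi et al., 2026) and inside autoencoders (Sauty and Durrleman, 2022). Chen et al. (2022) identify subtypes and time shifts for polynomial curves seen through a known link without noise, and leave the noisy case open. Ding et al. (2026) treat identifiability in an endpoint-anchored factor model.

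**Curve registration.** For directly observed scalar curves, Chakraborty and Panaretos (2021) show that arbitrary warps are identifiable when the amplitude variation has rank one, and give counterexamples at rank two. Carroll and Müller (2023) study multivariate curves generated by one latent template. Neither involves an unknown nonlinear map of the state space.

**Identifiable decoders.** Ong et al. (2025) identify a mixed-model VAE through the exponential-family theory of Khemakhem et al. (2020). Kivva et al. (2022) and Wu (2026) use Gaussian mixtures and piecewise-affine decoders. Tolle et al. (2026) allow smooth injective decoders under Gaussian Markov dynamics. All rely on a specified form of the latent law.

**Relation to prior work.** To our knowledge, no earlier result allows both arbitrary individual clocks and an unknown nonlinear decoder. Several steps of our proof have precedents. Completeness is the standard condition for nonparametric measurement error (Hu and Schennach, 2008), and Lemma 5 is a continuous analogue of the four-sample theorem of Vandermeulen and Scott (2019). Proposition 8 draws on linear maps that preserve rank one (Marcus and Moyls, 1959) and on Lie's method for point transformations of differential equations. Solymosi and Szabó (2023) classify planar maps that straighten all translates of a curve, and our planar counterexample uses a map of that kind.

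## 3 The Model with Individual Clocks

**Problem formulation.** A subject is seen at times $t_1,\dots,t_n\in T=(0,1)$. The times are independent of the subject and have a positive joint density. The data therefore determine the *$n$-visit laws*, meaning the laws of $(y_1,\dots,y_n)$ for almost every $(t_1,\dots,t_n)$. We ask what these laws identify.

### 3.1 Generative Model

Fix $R\ge1$ and let $x(s)=(1,s,\dots,s^{R-1})^\top$. A *model* has three parts.

1. **Class curves.** Each class $g\le G$ has a continuous curve $\mu_g:I_g\to\mathbb R^L$ on an open interval of *stages*. It is real-analytic except at finitely many points, its *knots*, which cut $I_g$ into open *pieces*.
2. **Subjects.** A subject draws a class $c$, random effects $A\in\mathbb R^{L\times R}$ and an increasing, locally bi-Lipschitz *clock* $\tau:T\to I_c$. Their joint law is arbitrary, except that every stage must be visited: $\Pr(c=g,\ s\in\tau(T))>0$ for all $g$ and all $s\in I_g$. We call $\tau(T)$ the subject's *window*.
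3. **Observations.** $(P_u)_{u\in\mathbb R^L}$ is a family of probability laws on a standard Borel space, with $u\mapsto P_u(E)$ real-analytic for every Borel set $E$.

Given the subject, the visits are independent, with
$$
u(t)=\mu_c(\tau(t))+A\,x(\tau(t)),\qquad y_j\sim P_{u(t_j)}. \tag{1}
$$

Analyticity places no restriction on the decoder of an LCMM-VAE. That model adds a standard Gaussian residual to $u(t_j)$ before decoding, which makes $P_u$ analytic for every measurable decoder and noise law (Lemma 4). The markers may be discrete, and $y_j$ may include a missingness mask that depends on the unobserved values at that visit.

We call $P$ *complete* if $\int P_u\,dm(u)=0$ forces $m=0$ for finite signed measures $m$. This is the signed-measure form of the decoder assumption of Letzelter et al. (2026).

### 3.2 Identifiability

A *stage change* is a non-constant affine map if $R\ge2$, and an analytic map with non-vanishing derivative if $R=1$. A function of $s$ is *algebraic* if it satisfies a non-trivial polynomial equation over $\mathbb R[s]$. We impose three conditions on the true model.

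- **(C1)** $L\ge3$, the map $u\mapsto P_u$ is injective, and $A$ has a Lebesgue density.
- **(C2)** No arc is repeated. That is, if $\varphi$ is a stage change and $\mu_g-\mu_{g'}\circ\varphi$ is a polynomial of degree less than $R$ on an open interval, then $g=g'$ and $\varphi$ is the identity there.
- **(C3)** For $R\ge2$: on each piece, $\mu_g$ is a polynomial of degree greater than $R$ or $\mu_g'$ has a non-algebraic coordinate, and at least one class curve is not a single polynomial of degree less than $2R$. For $R=1$: some piece of some class curve lies in no affine hyperplane.

We compare the true model with a rival model having the same $R$. The rival has $\tilde G$ classes, dimension $\tilde L$, curves $\nu_h$, subjects $(\tilde c,B,\tilde\tau)$, latent paths $w(t)$ and observation laws $Q_w$. It need not satisfy (C1)–(C3).

**Theorem 1.** *Assume (C1)–(C3), let $\tilde L\le L$, and let $n\ge\max(4,\,6R-3)$. Suppose that either*

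*(a) $P$ is complete and the two models have the same $n$-visit laws, or*

*(b) the two models have the same laws for every number of visits.*

*Then $\tilde L=L$. Moreover, there are an invertible affine map $H$ of $\mathbb R^L$, a surjection $\varpi:\{1,\dots,\tilde G\}\to\{1,\dots,G\}$, increasing maps $\varphi_h$ defined almost everywhere, and polynomial curves $q_h$ of degree less than $R$, such that:*

*(i) $Q_w=P_{Hw}$ for all $w$;*

*(ii) $H\nu_h=\mu_{\varpi(h)}\circ\varphi_h+q_h$ almost everywhere, and $\varphi_h$ is affine if $R\ge2$;*

*(iii) for almost every $(t_1,\dots,t_n)$,*
$$
\Bigl(c,\ \bigl(\tau(t_j),u(t_j)\bigr)_{j\le n}\Bigr)\overset{d}{=}\Bigl(\varpi(\tilde c),\ \bigl(\varphi_{\tilde c}(\tilde\tau(t_j)),Hw(t_j)\bigr)_{j\le n}\Bigr).
$$

*If $\tilde G=G$ and the random effects have mean zero within every class of both models, then every $q_h$ is zero.*

Thus $L$ is the smallest latent dimension that fits the data, and $G$ is the smallest number of classes that fits in that dimension. A rival with too many classes can only subdivide the true ones.

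When $\tilde G=G$, the proportions agree up to a permutation. By (i) and (iii), so does the posterior of class and stage given the visits. For $R\ge2$, the only freedom in the stage is its origin and unit within each class. With centred random effects, the law $P_{\mu_g(s)}$ of the markers along each class curve is identified too.

**Corollary 2.** *Let $R=2$ and $L\ge3$, and let $A$ have a density. Let the class curves be cubic splines with at least one knot, and suppose their third derivatives, over all pieces of all classes, are pairwise linearly independent. Let $y_j=f(u(t_j)+\varepsilon_j)+\eta_j$, with $f$ Borel and injective, $\varepsilon_j\sim\mathcal N(0,I_L)$ and $\eta_j$ Gaussian noise of unknown covariance. Then Theorem 1(a) applies with $n=9$.*

For a fixed spline basis, the condition on third derivatives holds for almost all coefficients.

Injectivity is also generic. Consider a network with a strictly increasing, locally Lipschitz activation and all widths at least $2L+1$. Suppose its first layers compute an injective map $f_0$. The weight matrices with $m$ rows that annihilate some $f_0(z)-f_0(z')$, $z\ne z'$, form a set of codimension at least $m-2L>0$. This is Whitney's count, and by induction almost all weights give an injective decoder. It covers the ELU decoder of widths $3\to128\to256\to50$ used by Letzelter et al. (2026).

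The proofs are in the appendices. Appendix A couples the latent states of the two models, and Appendix B shows that the coupling is locally analytic. Appendix C identifies the decoder, and Appendix D identifies the clocks and classes.

## 4 Limits of Identifiability

**Proposition 3.** *The conclusion of Theorem 1 can fail, even when $P$ is complete and the laws agree for every number of visits, in each of these cases:*

1. *$R=2$, and the only violation is that the class curve is a single cubic;*
2. *$R=1$, and the only violation is that $L=2$;*
3. *the only violation is that $\tilde L=L+1$.*

**Proof.** Take one class with stage interval $\mathbb R$, and let $P_u=\mathcal N(u,I_L)$. Let $\tau(t)=t+\zeta$, with $\zeta$ and $A$ independent standard Gaussians.

1. Let $\mu(s)=(0,s^2,s^3)$ and $A=(a,b)$. Condition (C2) holds, because $\mu''(s)=\alpha^2\mu''(\alpha s+\beta)$ forces $\alpha=1$ and $\beta=0$. Put $k(u)=(u_1,u_2,u_3+u_1^2)$ and $\sigma=s+b_1^2/3$. Then $k(\mu(s)+a+bs)-\mu(\sigma)$ is affine in $\sigma$, so it equals $Bx(\sigma)$ for some $B$. The rival with curve $\mu$, clock $\tau+b_1^2/3$ and $Q_w=P_{k^{-1}(w)}$ has the same laws, yet $k$ is not affine.

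2. Let $\mu(s)=(s,s^2)$, $k(u)=(u_1,u_2+u_1^2)$ and $\sigma=s+a_1/2$. Then $k(\mu(s)+a)$ is a translate of $(\sigma,2\sigma^2)$, and we conclude in the same way.

3. For any admissible analytic $\mu$, put $Q_{(p,s)}=P_{p+\mu(s)}$ and $\nu(\sigma)=(0,\sigma)$. Keep the clock and append a zero row to $A$. The class curve becomes a straight line. ∎

In the first two examples, the two models rank subjects differently by stage. The first also shows that the joint problem does not split. With the decoder given, Appendix D would identify the clocks. With the clocks given, Step 3 of Appendix C would force $k$ to be affine. For $R=2$, the degree threshold $2R$ in (C3) is therefore exact.

## 5 Discussion

Random effects are usually seen as competing with classes and clocks for the same variation. Here they are what identifies the model. They fill a region of the latent space with perturbed copies of each class curve, and only an affine map can carry that family to another family of the same kind. The argument never uses the shape of the random-effect law, so skewed or multimodal random effects cannot raise the minimal number of classes.

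**What the conditions cost.** Condition (C2) makes a class a shape. Two groups that differ only by a stage change or by the mean of their random effects count as one class. Some such convention is unavoidable when the law of $(A,\tau)$ is free. Condition (C3) allows splines of degree above $R$, and curves with logistic, exponential or bell-shaped coordinates. Completeness is used only to bound the number of visits. It fails for finite-valued markers, which fall under case (b).

**Limitations.** Theorem 1 concerns population laws. It gives no rate of estimation and no guarantee for a variational algorithm. The proof uses visit times that can be arbitrarily close, and nine is not claimed to be minimal. We take $R\ge1$ as known, and we do not settle $L=2$ with $R\ge2$. The rivals in Proposition 3 have analytic observation laws, which we do not claim arise from a Gaussian latent residual.

## 6 Conclusion

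A latent class mixed model can give every subject its own clock, learn its decoder, and still have well-defined subtypes and stages. Under the stated conditions, three latent dimensions and a bounded number of visits are enough. The next question is how many subjects an estimator needs.

## Appendix A. From the Observations to the Latent Space

We use throughout that an analytic function on a connected open set is either identically zero or non-zero almost everywhere.

**Lemma 4.** *For any Markov kernel $\kappa$, the family $P_u=\int\kappa(\cdot\mid z)\,\mathcal N(dz;u,I_L)$ is analytic. It is complete if $\kappa(\cdot\mid z)$ is the law of $f(z)+\eta$, where $f$ is Borel and injective and the characteristic function of $\eta$ has no zeros.*

**Proof.** The Gaussian convolution of a bounded function extends to an entire function, which gives analyticity. For completeness we follow the decoder lemma of Letzelter et al. (2026). If $\int P_u\,dm=0$, Fourier transforms give $f_\#(m*\mathcal N(0,I_L))=0$. A Borel injection maps Borel sets to Borel sets, so $m*\mathcal N(0,I_L)=0$ and hence $m=0$. ∎

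From now on, the hypotheses of Theorem 1 hold. Let $E_1,E_2,\dots$ be a countable algebra generating the Borel sets, and put
$$
F(u)=(P_u(E_i))_i,\qquad \tilde F(w)=(Q_w(E_i))_i .
$$
By (C1), $F$ is injective. Let $t=(t_1,\dots,t_n)$ be uniform on $T^n$.

**Lemma 5.** *The two subjects can be placed on one probability space, each independent of $t$, so that almost surely $F(u(t_j))=\tilde F(w(t_j))$ for all $j\le n$.*

**Proof.** By the gluing lemma, it suffices to show that $(F(u(t_j)))_j$ and $(\tilde F(w(t_j)))_j$ have the same law for each $t$.

The quantity $\mathbb E\prod_jP_{u(t_j)}(E_{i_j})$ is continuous in the times, and so is its counterpart for the rival. The visit laws therefore agree at all times, including repeated ones. In case (b), this says that two families of bounded variables have the same joint moments, and we are done.

In case (a), fix a time $t_0$ and let $m,\tilde m$ be the laws of $u(t_0),w(t_0)$. For a simple function $\psi$, write $P\psi(u)=\int\psi\,dP_u$. Up to four visits at $t_0$ give
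$$
\int\prod_{i\le r}P\psi_i\,dm=\int\prod_{i\le r}Q\psi_i\,d\tilde m,\qquad r\le4 .
$$
The functions $P\psi$ are dense in $L^2(m)$. Indeed, if $e$ is orthogonal to all of them, completeness gives $e\,dm=0$. By the case $r=2$, the map $P\psi\mapsto Q\psi$ thus extends to an isometry $V:L^2(m)\to L^2(\tilde m)$.

Let $a=P\psi_1$ and $b=P\psi_2$. The case $r=3$ and density give $\langle Va\cdot Vb,Ve\rangle=\langle ab,e\rangle$ for every $e\in L^2(m)$. The case $r=4$ gives $\|Va\cdot Vb\|=\|ab\|$. Taking $e=ab$, we obtain
$$
\|Va\cdot Vb-V(ab)\|^2=\|ab\|^2-2\|ab\|^2+\|ab\|^2=0 .
$$
Since $a$ and $Va$ are bounded, $V(ab)=Va\cdot Vb$ extends to all $b\in L^2(m)$. By induction, and since $V1=1$, the moment identity holds for every $r$. Hence $F(u(t_0))$ and $\tilde F(w(t_0))$ have the same law.

Consequently $u^*_j=F^{-1}(\tilde F(w(t_j)))$ is defined almost surely. The laws of $(u(t_j))_j$ and $(u_j^*)_j$ produce the same mixture of the measures $P_{u_1}\otimes\dots\otimes P_{u_n}$. Applying completeness to one coordinate at a time shows that these two laws are equal. ∎

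Write $s_j=\tau(t_j)$ and $\sigma_j=\tilde\tau(t_j)$. Given the true subject, the $s_j$ have a joint density. By (C1) and Fubini's theorem, $(A,s_1,\dots,s_n)$ has a density. Almost surely, no $s_j$ or $\sigma_j$ is a knot.

## Appendix B. The Coupling Is Locally Analytic

### B.1 Generic Tuples

For class $g$, let $v(s)=\mu_g'(s)+Ax'(s)$ be the velocity of a subject's curve. Consider a tuple $(A,s_1,\dots,s_m)$ in which no $s_j$ is a knot and every $v(s_j)\ne0$.

- It is *transversal* if $\delta=0$ is the only $L\times R$ matrix with $\delta x(s_j)\in\mathbb R\,v(s_j)$ for all $j$.
- It is *rigid* if $\Gamma=0$ is the only quadratic form $\Gamma(\omega,s)$ in $\omega\in\mathbb R^L$, with coefficients polynomial in $s$ of degree at most $2R-2$, such that $\Gamma(\cdot,s_j)$ vanishes on $v(s_j)^\perp$ for all $j$.

Each property is the injectivity of a continuously varying linear map, so both are open conditions.

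**Lemma 6.** *(a) For every class and every $m\ge2R$, almost every tuple is transversal. (b) If $R\ge2$, then $(A,s_1,\dots,s_n)$ is rigid with positive probability.*

**Proof.** For $\omega_1,\omega_2\in\mathbb R^L$, write $v_i=\omega_i\cdot v$.

*A good projection.* Let $R\ge2$. Avoiding finitely many proper subspaces, choose $\omega_1$ so that $\omega_1\cdot\mu_g'$ has full degree on each polynomial piece, is non-algebraic on each other piece, and differs between adjacent polynomial pieces. The last is possible because adjacent pieces with the same derivative would not be separated by a knot.

Take $\omega_2$ independent of $\omega_1$, and let only the second column of $A$ be non-zero. Then $v_i=\omega_i\cdot\mu_g'+b_i$ with $(b_1,b_2)$ free. For almost every $(b_1,b_2)$, the function $v_2$ vanishes identically on no piece, and the following hold.

1. On a polynomial piece of degree $d$, the polynomials $v_1,v_2$ are coprime and $\deg v_1=d-1\ge R$. Given $b_2$, only finitely many $b_1$ fail.
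2. On any other piece, $v_1/v_2$ is not algebraic. If it were algebraic for two values of $b_1$, then $1/v_2$ and hence $v_1$ would be algebraic.
3. On adjacent polynomial pieces, with polynomials $v_i$ and $\hat v_i$, we have $v_1\hat v_2\ne\hat v_1v_2$. The difference is affine in $(b_1,b_2)$, and the coefficient of $b_2$ is $v_1-\hat v_1\ne0$.

*Part (a).* By properties 1 and 2, the $2R$ functions $s^rv_1,\ s^rv_2$, $0\le r<R$, are linearly independent on every piece. For $R=1$, the same holds for generic $\omega_1,\omega_2$. Otherwise some piece would lie in a straight line, and an arc of it could be slid along itself, contradicting (C2).

In any product of $2R$ pieces, we can therefore choose points one at a time so that the evaluation determinant of these functions is non-zero. By analyticity, it is non-zero for almost every $(A,s_1,\dots,s_{2R})$.

Now suppose $\delta x(s_j)\in\mathbb Rv(s_j)$ for all $j$. Then $v_2\,\omega_1^\top\delta x-v_1\,\omega_2^\top\delta x$ vanishes at every $s_j$, so $\omega_1^\top\delta=0$. The determinant stays non-zero for nearby $\omega_1$, so $\delta=0$.

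*Part (b).* Take a class curve that is not a single polynomial of degree less than $2R$. We claim that on one of its pieces, or on the union of two adjacent pieces,
$$
p_1v_1^2+p_2v_1v_2+p_3v_2^2=0,\qquad\deg p_i\le2R-2,
$$
forces $p_1=p_2=p_3=0$. There are three cases.

- If some piece is not polynomial, use property 2.
- If the curve is one polynomial of degree at least $2R$, then $\deg v_1\ge2R-1$. As $v_1$ divides $p_3$, we get $p_3=0$. The same argument gives $p_2=0$, and then $p_1=0$.
- Otherwise there are two adjacent polynomial pieces. By property 3, $p_1X^2+p_2XY+p_3Y^2=p\,(v_2X-v_1Y)(\hat v_2X-\hat v_1Y)$ for a rational function $p$. By Gauss's lemma, $p$ is a polynomial. Then $p_3=p\,v_1\hat v_1$ has degree at least $2R$ unless $p=0$.

So the $6R-3$ functions $s^rv_1^2,\ s^rv_1v_2,\ s^rv_2^2$, $0\le r\le2R-2$, are linearly independent there. Their evaluation determinant is non-zero for almost every $A$ and almost every point of some product of these pieces. With positive probability, a subject's window contains a chosen point of the piece, or the knot between the two pieces. Hence $(s_1,\dots,s_{6R-3})$ falls in this product with positive probability.

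Finally, $v_2(s_j)\omega_1-v_1(s_j)\omega_2$ is orthogonal to $v(s_j)$. Substituting it into $\Gamma$ gives a relation of the above form at each $s_j$, with $p_3=\Gamma(\omega_1,\cdot)$. A non-zero determinant gives $\Gamma(\omega_1,\cdot)=0$. Varying $\omega_1$ gives $\Gamma=0$. ∎

### B.2 Charts

Write $w_B(\sigma)=\nu_h(\sigma)+Bx(\sigma)$. A *chart* consists of classes $g,h$, an open ball $\mathcal B$ of matrices, open intervals $N_1,\dots,N_n$ free of knots of $\nu_h$, and analytic maps $\Phi,S_j,k_j$. For all $B\in\mathcal B$ and $\sigma\in N_j$, they must satisfy
$$
k_j(w_B(\sigma))=\mu_g(s)+\Phi(B)\,x(s),\qquad s=S_j(\sigma,B), \tag{2}
$$
and $F\circ k_j=\tilde F$ at $w_B(\sigma)$. We also require that $s$ is not a knot, that $v(s)\ne0$, that $\partial_\sigma S_j\ne0$, and that $D\Phi$ is invertible. Here $v$ is the velocity for $A=\Phi(B)$.

**Lemma 7.** *We have $\tilde L=L$. Almost surely, there is a chart with $c=g$, $\tilde c=h$, $B\in\mathcal B$, $\sigma_j\in N_j$, $A=\Phi(B)$ and $s_j=S_j(\sigma_j,B)$ for all $j$.*

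**Proof.** *The maps $k_j$.* Some $L$ coordinates $F_0$ of $F$ have a Jacobian determinant that is not identically zero. Otherwise, near a point of maximal rank, the constant rank theorem would make $F$ constant on a submanifold of positive dimension. Each $u(t_j)$ has a density, so almost surely it lies in a rational ball $U_j$ on which $F_0$ is a diffeomorphism. Let $\tilde F_0$ be the same coordinates of $\tilde F$, and put $k_j=(F_0|_{U_j})^{-1}\circ\tilde F_0$. By Lemma 5, $u(t_j)=k_j(w(t_j))$.

*Countably many candidates.* The map $\Theta(A,\mathbf s)=(\mu_g(s_j)+Ax(s_j))_{j\le n}$ is an immersion at transversal tuples. These are covered by countably many open sets, on each of which $\Theta$ has an analytic left inverse $\Lambda$. So almost surely
$$
(A,\mathbf s)=\Psi(B,\boldsymbol\sigma):=\Lambda\bigl((k_j(w_B(\sigma_j)))_{j\le n}\bigr),
$$
where $\Psi$ is analytic on a rational neighbourhood $\mathcal O=\mathcal B\times\prod_jN_j$ of $(B,\boldsymbol\sigma)$. Since $n-1\ge2R$, Lemma 6(a) lets us choose $\mathcal O$ so that every tuple in $\Psi(\mathcal O)$ stays transversal when any one stage is removed. There are countably many candidates $(g,h,\mathcal O,\Lambda,k_1,\dots,k_n)$. Discard those that occur with probability zero.

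*The identities hold throughout $\mathcal O$.* For a remaining candidate, let $Z\subset\mathcal O$ be the set where $\Theta\circ\Psi=(k_j(w_B(\sigma_j)))_j$ and $F\circ k_j=\tilde F$ at each $w_B(\sigma_j)$. Since $(A,\mathbf s)$ has a density, $\Psi(Z)$ is not Lebesgue-null in $\mathbb R^{LR+n}$. But $\Psi$ is locally Lipschitz and $\dim\mathcal O=\tilde LR+n$. Hence $\tilde L=L$ and $Z$ is not null. By analyticity, $Z=\mathcal O$.

*Separation of variables.* Write $\Psi=(\Phi,S_1,\dots,S_n)$. Differentiating the $i$-th identity in $\sigma_j$, for $i\ne j$, gives
$$
(\partial_{\sigma_j}\Phi)\,x(S_i)+(\partial_{\sigma_j}S_i)\,v(S_i)=0 .
$$
By transversality, $\partial_{\sigma_j}\Phi=0$ and $\partial_{\sigma_j}S_i=0$. This proves (2), and shows that $D\Psi$ is block triangular with diagonal blocks $D\Phi$ and $\partial_\sigma S_j$. By Sard's theorem, $D\Psi$ is almost surely invertible at the realised point. Shrinking $\mathcal O$ around that point gives a chart. ∎

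In a chart, drop the index $j$ and write
$$
\mathcal D=D\Phi(B),\qquad J=Dk(w_B(\sigma)),\qquad\rho=\partial_\sigma S,\qquad\dot w=\partial_\sigma w_B .
$$
Differentiating (2) in $\sigma$, and in $B$ along a matrix $\delta$, gives
$$
J\dot w=\rho\,v(s), \tag{3}
$$
$$
J\,\delta x(\sigma)=(\mathcal D\delta)\,x(s)+(\partial_\delta S)\,v(s). \tag{4}
$$
The range of $J$ thus contains $v(s)$ and every $(\mathcal D\delta)x(s)$, so $J$ is invertible.

## Appendix C. Rigidity of the Decoder

**Proposition 8.** *Consider a chart. If $R\ge2$, suppose that $(\Phi(B),S_1(\sigma_1,B),\dots,S_n(\sigma_n,B))$ is rigid at one of its points. If $R=1$, suppose that $S_1$ takes values in a piece on which $\mu_g$ lies in no affine hyperplane. Then $k_1$ is an invertible affine map on a non-empty open set of points $w_B(\sigma)$.*

Since $J$ is invertible, it suffices to show that $D^2k_1$ vanishes on such a set. We omit the class indices.

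### C.1 Proof for $R\ge2$

Shrink the chart so that all its tuples are rigid.

**Step 1: the true stage depends only on the rival's stage and state.** Fix $B$. Let $\mathcal D^*$ be the adjoint of $\mathcal D$ for the trace inner product, and put
$$
X(\omega,s)=\mathcal D^*\bigl(\omega\,x(s)^\top\bigr),\qquad\omega\in\mathbb R^L,\ s\in\mathbb R .
$$
Pair (4) with a vector $\omega\perp v(s)$. For every $j$, every $\sigma\in N_j$ and $s=S_j(\sigma,B)$, we obtain
$$
X(\omega,s)=(J^\top\omega)\,x(\sigma)^\top\qquad\text{for }\omega\perp v(s). \tag{5}
$$
Each $2\times2$ minor of $X(\omega,s)$ is a quadratic form in $\omega$, with coefficients of degree at most $2R-2$ in $s$. By (5) and rigidity, it vanishes identically. So $X(\omega,s)$ has rank at most one for all $\omega$ and $s$.

From now on take $j=1$ and $s=S(\sigma,B)$. Suppose some $X(\omega,s)$ equals $ab^\top$, with $a\neq0$ and $b\notin\mathbb Rx(\sigma)$. Since $L\ge3$, we can choose $\omega_0\perp v(s)$ with $J^\top\omega_0$ independent of $a$. Then $X(\omega+\omega_0,s)$ has rank two, a contradiction. Hence there is a matrix $M$, depending on $(\sigma,B)$, such that
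$$
X(\omega,s)=(M^\top\omega)\,x(\sigma)^\top\ \text{ for all }\omega,
\qquad\text{that is,}\qquad
(\mathcal D\delta)\,x(s)=M\,\delta x(\sigma)\ \text{ for all }\delta. \tag{6}
$$
It is invertible because $\mathcal D^*$ is injective.

By (4) and (6), $\delta x(\sigma)=0$ implies $\partial_\delta S=0$. The submersion $(\sigma,B)\mapsto(\sigma,w_B(\sigma))$ has convex fibres, so
$$
S(\sigma,B)=\Sigma(\sigma,w_B(\sigma))
$$
for an analytic function $\Sigma$. Put $\xi=\nabla_w\Sigma$. Then $\rho=\partial_\sigma\Sigma+\xi\cdot\dot w$, and (4) becomes $J=M+v\xi^\top$. Combining this with (3) gives $M\dot w=(\partial_\sigma\Sigma)\,v$. As $\dot w\ne0$ by (3), it follows that $\partial_\sigma\Sigma\ne0$.

**Step 2: $\xi=0$.** First let $R=2$. Differentiating (3) along the curve gives
$$
J\nu''(\sigma)+D^2k[\dot w,\dot w]=\rho^2\mu''(s)+\dot\rho\,v .
$$
Take the exterior product with $J\dot w$, which is parallel to $v$:
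$$
\Bigl((\partial_\sigma\Sigma+\xi\cdot\dot w)^2\mu''(s)-J\nu''(\sigma)-D^2k[\dot w,\dot w]\Bigr)\wedge J\dot w=0 .
$$
Fix $(\sigma,w)$ and vary the slope in $B$. Then $\dot w$ ranges over an open set, while $s=\Sigma(\sigma,w)$ and all other coefficients stay fixed. The display is thus a polynomial identity in $\dot w$. Its part of degree two is
$$
2\,(\partial_\sigma\Sigma)\,(\xi\cdot\dot w)\ \mu''(s)\wedge J\dot w=0 .
$$
So $\xi=0$ wherever $\mu''(s)\ne0$. By (C3) this set is dense, and $\xi\equiv0$.

Now let $R\ge3$. Fix $B$ and regard $\sigma$ as a function of $s$. Choose $\omega\ne0$ and a row of $X(\omega,s)$ that is not identically zero. Its entries $p_0,\dots,p_{R-1}$ are polynomials of degree at most $R-1$, and $p_r=p_0\,\sigma^r$ by (6). Write $\sigma=p_1/p_0=a/b$ in lowest terms. Then $b^{R-1}$ divides $p_0$ and $a^{R-1}$ divides $p_{R-1}$, so $a$ and $b$ have degree at most one.

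Hence $S(\cdot,B)$ is a Möbius map for every $B$, and it satisfies
$$
2S'S'''=3(S'')^2 .
$$
Add $\lambda(\sigma-\sigma_0)^2e$ to the curve $w_B$, where $e\in\mathbb R^L$ and $\lambda$ is small. This is a change of $B$, since $R\ge3$. By the chain rule applied to $\Sigma$, at $\sigma_0$ it leaves $S'$ unchanged, adds $2\lambda\,\xi\cdot e$ to $S''$, and changes $S'''$ linearly in $\lambda$. The coefficient of $\lambda^2$ gives $\xi\cdot e=0$. So again $\xi\equiv0$.

**Step 3: $k$ is affine.** Now $S=S(\sigma)$ does not depend on $B$. Differentiating (2) twice in $B$ gives
$$
D^2k(w_B(\sigma))\bigl[\delta_1x(\sigma),\delta_2x(\sigma)\bigr]=D^2\Phi(B)[\delta_1,\delta_2]\ x(S(\sigma)).
$$
Let $\psi(\sigma)$ be any second partial derivative of a coordinate of $k$, evaluated at $w_B(\sigma)$. Take $\delta_1,\delta_2$ to be matrix units. Then the $2R-1$ functions $\sigma^r\psi(\sigma)$, $0\le r\le2R-2$, all lie in the span of $1,S,\dots,S^{R-1}$. If $\psi\not\equiv0$ they are linearly independent, which is impossible since $2R-1>R$. Hence $D^2k=0$. ∎

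### C.2 Proof for $R=1$

Here $B\in\mathbb R^L$ and $v=\mu'$. Put $\eta=\nabla_BS$. Equations (3) and (4) read
$$
J\nu'(\sigma)=\rho\,\mu'(s),\qquad J=\mathcal D+\mu'(s)\,\eta^\top .
$$
So both $J\nu'(\sigma)$ and $\mathcal D\nu'(\sigma)$ are non-zero multiples of $\mu'(s)$.

The curve $\mu$ is analytic and not planar, so $\mu',\mu'',\mu'''$ are independent except at isolated stages. Take $(\sigma_0,B_0)$ such that they are independent at $s_0=S(\sigma_0,B_0)$. Mark values at this point with a subscript $0$. For $\sigma$ near $\sigma_0$, define
$$
\theta_1(\sigma)=S(\sigma,B_0),\qquad\theta_2(\sigma)=S(\sigma,w_0-\nu(\sigma)).
$$
The first follows one curve, and the second runs over the curves through $w_0$. Thus $\mathcal D_0\nu'(\sigma)$ is a non-zero multiple of $\mu'(\theta_1)$, and $J_0\nu'(\sigma)$ is a non-zero multiple of $\mu'(\theta_2)$. Since $\theta_1'\ne0$, the vectors $\nu'(\sigma)$ span $\mathbb R^L$ on every interval.

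Let $p(s)$ be the image of $\mu'(s)$ in the quotient $\mathbb R^L/\mathbb R\mu'(s_0)$. The maps $J_0$ and $\mathcal D_0$ agree modulo $\mu'(s_0)$, so $p(\theta_2)$ is a non-zero multiple of $p(\theta_1)$. In the quotient,
$$
p(s)=(s-s_0)\Bigl(\mu''(s_0)+\tfrac12(s-s_0)\mu'''(s_0)+\cdots\Bigr).
$$
Near $s_0$, therefore, $p$ vanishes only at $s_0$, and the line spanned by $p(s)$ determines $s$. Hence $\theta_1=\theta_2$.

It follows that
$$
(J_0-\mathcal D_0)\nu'(\sigma)=(\eta_0\cdot\nu'(\sigma))\,\mu'(s_0)
$$
is a multiple of $\mu'(\theta_1(\sigma))$. For $\sigma\ne\sigma_0$, that vector is independent of $\mu'(s_0)$. So $\eta_0\cdot\nu'(\sigma)=0$ near $\sigma_0$, and $\eta_0=0$.

By density, $\eta\equiv0$, so $Dk(\nu(\sigma)+B)=D\Phi(B)$. Differentiating in $\sigma$ gives $D^2k(w)[\nu'(\sigma),\cdot\,]=0$ whenever $w-\nu(\sigma)\in\mathcal B$. For fixed $w$, these vectors $\nu'(\sigma)$ span $\mathbb R^L$. Hence $D^2k=0$. ∎

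## Appendix D. Clocks and Classes

**Lemma 9.** *Let $R\ge2$, and consider a chart in which every $k_j$ is the identity. For each $B$, the maps $S_1(\cdot,B),\dots,S_n(\cdot,B)$ are restrictions of one affine map.*

**Proof.** Fix $B$, and let $\psi_j$ be the inverse of $S_j(\cdot,B)$. For $1\le r\le R-1$ and $e\in\mathbb R^L$, let $\delta$ be the matrix with $\delta x(\sigma)=\sigma^re$. Define $M_r(s)e=(\mathcal D\delta)x(s)$. Then $M_r$ is a matrix polynomial of degree at most $R-1$, the same for all $j$.

By (4) with $J=I_L$, the matrix $M_r(s)-\psi_j(s)^rI_L$ has rank at most one. So $\psi_j^r$ is a root, of multiplicity at least $L-1$, of the monic polynomial
$$
\det(\lambda I_L-M_r(s))\in\mathbb R[s][\lambda].
$$
Since $2(L-1)>L$, the minimal polynomial of such a root over $\mathbb R(s)$ is linear, and there is only one such root. A rational root of a monic polynomial over $\mathbb R[s]$ lies in $\mathbb R[s]$. This root is bounded by $\|M_r(s)\|$ for all real $s$, so its degree is at most $R-1$.

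Taking $r=1$ shows that all the $\psi_j$ are one polynomial. Taking $r=R-1$ shows that its degree is one. ∎

**Proof of Theorem 1.** *The decoder.* Lemma 7 gives $\tilde L=L$. Some chart satisfies the hypothesis of Proposition 8: for $R\ge2$ by Lemma 6(b), and for $R=1$ by (C3) and because every stage is visited. So $F\circ H=\tilde F$ on an open set, for an invertible affine map $H$. By analyticity this holds everywhere, which proves (i).

Apply $H$ to the rival's latent space, so that we may assume $H$ is the identity. Since $F$ is injective, $u(t_j)=w(t_j)$ almost surely, and $k_j$ is the identity in every chart.

*Local matches.* Call a stage $\sigma$ of the rival class $h$ *matched* if
$$
\nu_h=\mu_g\circ\varphi+q\quad\text{near }\sigma,
$$
for some class $g$, stage change $\varphi$ and polynomial $q$ of degree less than $R$. By (C2), the class $g$, the germ of $\varphi$ and the polynomial $q$ are unique. The matched stages form an open set, on which the germs define a function $\varphi_h$. Define the *label* of a matched stage as $(g,\varphi,q)$ if $R\ge2$, and as $(g,q)$ if $R=1$. It is locally constant.

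Now use Lemma 7, equation (2) and, for $R\ge2$, Lemma 9. Almost surely, $\sigma_1,\dots,\sigma_n$ are matched and share one label, with
$$
g=c,\qquad s_j=\varphi_{\tilde c}(\sigma_j),\qquad q=A\,(x\circ\varphi)-Bx . \tag{7}
$$
Both clocks increase, so $\varphi_{\tilde c}$ preserves the order of $\sigma_1$ and $\sigma_2$.

*Gluing.* The times $t$ are independent of the rival subject, and its clock preserves null sets. By Fubini's theorem, for almost every rival subject, almost every pair of stages in its window is matched, shares a label, and has its order preserved. The matched stages thus have full measure in that window. On them, by continuity, the label is constant and $\varphi_h$ is increasing.

Every stage of class $h$ is visited, so such windows form an open cover of its stage interval. That interval is connected. Hence class $h$ has a single label, and $\varphi_h$ is increasing on its matched stages. The label defines $\varpi(h)$ and $q_h$, which proves (ii).

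By (7), $c=\varpi(\tilde c)$ and $s_j=\varphi_{\tilde c}(\sigma_j)$ almost surely. Every true class has positive probability, so $\varpi$ is onto. Conditioning on $t$ gives (iii).

*Centring.* If $\tilde G=G$, the events $\{\tilde c=h\}$ and $\{c=\varpi(h)\}$ coincide almost surely. Take the conditional expectation of the last identity in (7) on this event. Centred random effects give $q_h=0$. ∎

**Proof of Corollary 2.** By Lemma 4, $P$ is complete and hence injective, so (C1) holds. Every piece has degree three and there is a knot, so (C3) holds.

For (C2), suppose $\mu_g(s)-\mu_{g'}(\alpha s+\beta)$ is affine on an interval. Shrink the interval so that it avoids the knots of both terms. Three derivatives give $\mu_g'''(s)=\alpha^3\mu_{g'}'''(\alpha s+\beta)$. By pairwise independence, the two pieces are the same and $\alpha=1$. Two derivatives then give $\beta\mu_g'''=0$, so $\beta=0$. Finally, $\max(4,6R-3)=9$. ∎
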